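# Misinformation Mitigation under Differential Propagation Delays: Approximability and Second-Order Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

When truth and misinformation propagate with different delays, the misinformation mitigation objective need not be submodular, and the known guarantees on general networks are data-dependent. We classify the worst-case approximability of the problem by the delay laws of the two campaigns. Submodularity is governed by first-order stochastic dominance, but approximability is governed by *second-order* dominance. For delay laws with finite support and users who react at once, there are exactly three cases. If the truth dominates strictly in second order (or the laws coincide), a constant ratio is achievable on every network. On the boundary of this order, ratio $\Omega(n^{-1/2})$ is achievable and every constant ratio is NP-hard. In all other cases, ratio $n^{-(1-\epsilon)}$ is NP-hard. The algorithms rest on a comparison theorem that bounds the gap between two submodular sandwiching functions, on any network, by a one-dimensional ruin problem. For the TCIC model of Simpson, Hashemi and Lakshmanan, any speed deficit of the truth gives the $n^{-(1-\epsilon)}$ hardness, with or without activation windows. Without windows, the best ratio at rate ratio $\lambda<1$ and time horizon $T$ is $\Theta(\lambda^T)$.

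## 1 Introduction

False claims and their corrections travel over the same social links, but not at the same pace [21]. The *misinformation mitigation* (MM) problem [3] asks for $k$ seeds of a truth campaign that save as many users as possible from a given misinformation campaign. If both campaigns share their probabilities and delays, the objective is submodular and greedy selection has ratio $1-1/e$.

Simpson, Hashemi and Lakshmanan [16] removed the assumption of equal speeds in their Temporal Competitive Independent Cascade (TCIC) model. They showed that submodularity fails and turned to the Sandwich Approximation [11]. The resulting guarantee contains an instance-dependent factor for which no lower bound is proved. This leaves a basic question: *how fast must the truth be for a good campaign to be computable on every network?*

For an illustration, suppose that on some edges the misinformation always takes 2 steps, while the truth takes 3 steps with probability $q$ and 1 step otherwise. On the remaining edges both take 1 step. Submodularity fails for every $q>0$. Our results give the following picture for the expected number of saved users.

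| Range | Approximation ratio |
|---|---|
| $0\le q<1/2$ | $(1-1/e-\epsilon)\frac{1-2q}{1-q}$ is achievable |
| $q=1/2$ | $\Omega(n^{-1/2})$ is achievable, and every constant is NP-hard |
| $q>1/2$ | $n^{-(1-\epsilon)}$ is NP-hard |

Means alone do not decide the matter. If the truth always takes 2 steps and the misinformation takes 1 or 100 steps with equal probability, the problem is again as hard as in the last row. What matters is the comparison of all *truncated* means, that is, second-order stochastic dominance.

**Novelty.** Submodularity fails because seeds cooperate: one seed holds back the misinformation while the message of another passes. A successful message may receive such help any number of times, so a constant-factor bound cannot hold in each possible world. We prove that it holds in expectation. We replace a process that always receives help by one that never does, one time step at a time. Regardless of the size and the cycles of the network, each replacement costs a single step of a one-dimensional random walk. This gives the sandwich a worst-case guarantee, and our reductions show that the guarantee is constant whenever any constant guarantee is possible.

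Our contributions are as follows. (1) We classify the approximability of MM for all bounded delay laws (Theorem 1, § 2). (2) We construct submodular lower and upper bounds and characterize submodularity (§ 3). (3) We prove the comparison theorem for these bounds (§ 4) and derive algorithms from it (§ 5). (4) We prove the hardness results, including one for the full TCIC model and a tight one for finite horizons (§ 6). We discuss related work in § 7 and conclude in § 8.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes. The misinformation $F$ and the truth $M$ start at time $0$ from disjoint seed sets $S_F$ and $S$. We delete all edges into $S_F$, and we write $x\wedge y=\min(x,y)$.

**Edge Types.** An *edge type* is a pair $(H^F,H^M)$ of random delays with values in $\{1,2,\dots\}\cup\{\infty\}$. It is *plain* if both delays equal $1$. It is *bounded* if its finite values are at most some $b$. It is *geometric* if the delays are geometric with success probabilities $m_F,m_M\in(0,1]$. Mass at $\infty$ encodes campaign-specific propagation probabilities.

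**Propagation.** Each edge $e$ has a type and is live with probability $p(e)$. It draws delays $h_e^F,h_e^M$ from its type, independently of liveness and of the other edges. Each node $v$ draws an independent uniform order $\pi_v$ of its in-edges. A node that adopts campaign $C\in\{F,M\}$ at time $t$ sends a message along each live out-edge $e$, which arrives at time $t+h_e^C$. A non-seed node adopts the campaign of its first message, and ties are broken by $\pi_v$. Under a *horizon* $T$, messages arriving after time $T$ are discarded. We take $T=\infty$ unless stated otherwise.

With geometric types, this is TCIC with activation windows of length zero. Nonzero windows appear only in Corollary 1.

**Objectives.** Let $d(v)$ be the distance from $S_F$ to $v$ in the live graph with lengths $h^F$. Let $R_F$ be the set of nodes $v\notin S_F$ with finite $d(v)\le T$. These are the nodes that $F$ wins when it is unopposed. A node of $R_F$ is *saved* if it does not adopt $F$, and $\sigma(S)$ is the expected number of saved nodes [3].

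Let $t_v^C$ be the first arrival time at $v$ of a message of campaign $C$, whether or not $v$ has already adopted. It is $\infty$ if there is no such message, and $t_v^M=0$ for $v\in S$. The *reward* of [16] at $v\in R_F$ is $0$ if $t_v^F<t_v^M$, is $1$ if $t_v^F=t_v^M<\infty$, and is $2$ otherwise. Let $\mu(S)$ be the expected total reward and $\nu(S)$ the expected number of nodes with positive reward. Then
$$\sigma\le\nu\le\mu\le2\nu. \tag{1}$$

**Problem 1.** Fix a finite set $\Gamma$ of edge types that contains the plain type. An instance of $\mathrm{MM}(\Gamma)$ consists of $G$, a probability and a type from $\Gamma$ for each edge, $S_F$, and $k\ge1$. The task is to maximize $\sigma(S)$, or $\mu(S)$, over $S\subseteq V\setminus S_F$ with $|S|\le k$.

Ratio $c$ is *achievable* if a randomized polynomial-time algorithm attains $c$ times the optimum with high probability.

**Possible Worlds.** A possible world fixes liveness, both delays of every edge, and all orders. We are free to choose the joint law of the two delays of an edge.

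**Lemma 1.** *The functions $\sigma,\nu,\mu$ do not depend on how $H^F$ and $H^M$ are coupled.*

*Proof.* Run the process and, when a node adopts $C$, reveal only $h^C$ on its out-edges. This shows that the law of the messages and adoptions depends only on the marginals. The same holds for $\mathbb E|R_F|$. Since $t_v^F<\infty$ implies $v\in R_F$, each objective is $\mathbb E|R_F|$ or $2\,\mathbb E|R_F|$ minus the expectation of a function of the messages and adoptions. ∎

### 2.1 Comparing Delay Laws

For an edge type and integers $s,t\ge1$, put
$$\delta(s)=\Pr[H^M\le s]-\Pr[H^F\le s],\qquad \Delta(t)=\mathbb E[H^F\wedge t]-\mathbb E[H^M\wedge t]=\sum_{s<t}\delta(s).$$
The truth is faster in the sense of first-order stochastic dominance if $\delta\ge0$, and in the sense of second-order dominance if $\Delta\ge0$.

**Definition 1.** A type is *lagging* if $\Delta(t)<0$ for some $t$. It is *critical* if it is not lagging and $\Delta(s)>0=\Delta(t)$ for some $s<t$. Otherwise it is *leading*: $\Delta$ is nonnegative, and once positive it stays positive.

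**Theorem 1.** *Let all types in $\Gamma$ be bounded. The following holds for both $\sigma$ and $\mu$.*

1. *If all types are leading, a constant ratio is achievable for $\mathrm{MM}(\Gamma)$.*
2. *If no type is lagging and some type is critical, ratio $\Omega(n^{-1/2})$ is achievable and every positive constant ratio is NP-hard.*
3. *If some type is lagging, ratio $n^{-(1-\epsilon)}$ is NP-hard for every $\epsilon>0$.*

The algorithmic claims follow from Theorem 3 and Lemma 4. The hardness claims are Theorems 4 and 5, which do not need boundedness.

## 3 Sandwiching by Strict and Relaxed Walks

Fix an objective $f\in\{\sigma,\nu\}$, a possible world, and a target $v\in R_F$.

**Deadlines.** For $y\notin S_F$ with $d(y)<\infty$, the *tree edge* $e_y$ is the first edge in $\pi_y$ among the live edges $e=(x,y)$ with $d(x)+h_e^F=d(y)$. A live edge $e=(x,y)$ has the deadline
$$D_e=\begin{cases}\infty&\text{if } d(y)=\infty,\\ d(y)&\text{if } e=e_y \text{ or } e \text{ precedes } e_y \text{ in }\pi_y,\\ d(y)-1&\text{otherwise.}\end{cases}$$
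When $f=\nu$, we raise the deadline of every live edge into the target $v$ to $d(v)$.

**Definition 2.** Consider a walk along live edges that starts at a node $x_0$ at a finite time $t_0\le d(x_0)$.

- Under the *strict* rule, an edge $e$ entered at time $t$ is left at time $t+h_e^M$. The walk fails unless this time is finite and at most $D_e$.
- The *relaxed* rule is the same, except that a tree edge $e=e_y$ never fails and is left at time $(t+h_e^M)\wedge d(y)$.

A *strict walk* or *relaxed walk* is one that does not fail under the respective rule.

Both kinds of walk reach each of their nodes $y$ by time $d(y)$, and their times strictly increase. An earlier start causes no failure and makes no time later. Walks from seeds start at time $0$, and walks to $v$ end at their first visit to $v$.

**Bounding Functions.** Let $\underline R(v)$ be the set of nodes outside $S_F$ that have a strict walk to $v$ starting at time $0$. Define $\overline R(v)$ in the same way with relaxed walks. Put
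$$\underline f(S)=\mathbb E\,\big|\{v\in R_F:S\cap\underline R(v)\ne\emptyset\}\big|,\qquad \overline f(S)=\mathbb E\,\big|\{v\in R_F:S\cap\overline R(v)\ne\emptyset\}\big|.$$
Both are averages of coverage functions, so they are monotone and submodular. Unlike $f$, they depend on the coupling.

**Lemma 2.** *For every coupling, $\underline f\le f\le\overline f$.*

*Proof.* We argue in a fixed world. An $F$-message along $e=(x,y)$ cannot arrive before time $d(x)+h_e^F\ge d(y)$.

*Lower bound.* Let $f=\sigma$ and take a strict walk from $S$ to $v$. All its times are at most $d(v)\le T$. We show by induction that each of its nodes adopts $M$ no later than the walk reaches it. Let $e=(x,y)$ be the next edge, with $y\notin S$. An $M$-message arrives along $e$ by the walk's time at $y$, which is at most $D_e$. If $y$ adopts before time $d(y)$, it adopts $M$. Otherwise this message arrives at time $d(y)=D_e$, so $e$ equals or precedes $e_y$. Every $F$-message arriving at that time then uses an edge after $e$ in $\pi_y$, and $y$ adopts $M$.

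For $f=\nu$, the same induction applies before the last edge, and the last edge gives $t_v^M\le d(v)\le t_v^F$.

*Upper bound.* Use the deadlines for $\sigma$ first. We prove two claims by induction on the time $t\le T$, with (a) before (b) at each time.

- (a) If $y$ adopts $M$ at time $t$, a relaxed walk from $S$ reaches $y$ by time $t$.
- (b) If $d(y)=t$ and $y$ does not adopt $F$ at time $t$, a relaxed walk from $S$ reaches $y$.

Both are clear for $t=0$. For (a), let $y$ adopt through $e=(x,y)$. If $t\le D_e$, extend the walk to $x$ along $e$. Otherwise $d(y)\le t$, and we write $e_y=(x',y)$. Had $x'$ adopted $F$ at time $d(x')$, its message would have beaten the one on $e$. So (b) gives a walk to $x'$, which extends along $e_y$ and arrives by time $d(y)\le t$.

For (b), write $e_y=(x',y)$ again. If $x'$ does not adopt $F$ at time $d(x')$, extend the walk to $x'$. If it does, then $y$ adopts by time $d(y)$. It must adopt $M$, and (a) applies.

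Claim (b) for $y=v$ gives $\sigma\le\overline\sigma$. Now let $v\notin S$ have positive reward, with $e_v=(x',v)$. If $x'$ does not adopt $F$ at time $d(x')$, use (b) and the tree edge. Otherwise $t_v^M\le t_v^F=d(v)$. Apply (a) to the sender of the first $M$-message to $v$, and use the raised deadline on the last edge. ∎

**Proposition 1.** *The function $\sigma$ is submodular on all instances of $\mathrm{MM}(\Gamma)$ if and only if $\delta\ge0$ for every type in $\Gamma$.*

*Proof.* If $\delta\ge0$, couple the delays so that $H^M\le H^F$. The two rules then coincide, and $\sigma=\underline\sigma$.

Suppose instead that $\delta(s)<0$. Let all edges be live, let $S_F=\{s_F\}$, and take two candidate seeds $u,u'$. A node $x$ has plain edges from $s_F$ and $u$. A node $x'$ has plain paths of length $s$ from $s_F$ and $u'$. A node $y$ has an edge of the given type from $x$, and $w$ plain paths of length $2$ from $x'$. If $x$ adopts $C$, its message wins at $y$ with probability
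$$\phi_C=\Pr[H^C\le s]+\Pr[H^C=s+1]/(w+1).$$
For large $w$ we have $\phi_F>\phi_M$. Let $\xi=\frac12\mathbb 1[u\in S]$ and $\xi'=\frac12\mathbb 1[u'\in S]$. For $S\subseteq\{u,u'\}$, the node $y$ is saved with probability
$$\xi\phi_M+\xi'(1-\phi_F)+\xi\xi'(\phi_F-\phi_M).$$
This is strictly supermodular. Attaching enough leaves to $y$ by plain edges makes $\sigma$ non-submodular. ∎

## 4 Tightness of the Sandwich

A walk that is at $x$ at time $t$ has a *lead* of $d(x)-t$ over the misinformation. A tree edge $e$ changes the lead by $h_e^F-h_e^M$. If the lead would become negative there, the strict walk fails, whereas the relaxed walk continues with lead zero. The next theorem compares the two on an arbitrary network under a hypothesis about a single edge.

**Theorem 2.** *Fix a coupling for each type and an integer $T_0\ge1$. Let $\psi_0\le\psi_1\le\dots\le\psi_{T_0}$ be nondecreasing functions from $\mathbb Z\cup\{-\infty\}$ to $[0,1]$ that vanish at negative arguments. Suppose that*
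$$\mathbb E\big[\psi_{t+1}(\ell+j-H^M)\,\big|\,H^F=j\big]\ge\psi_t(\ell) \tag{2}$$
*for every type, every finite $j$ in the support of $H^F$, every $\ell\ge0$ and every $t<T_0$. Condition on liveness, on the delays $h^F$ and on the orders. Then, for every $S$ and every $v\in R_F$ with $d(v)\le T_0$,*
$$\Pr[S\cap\underline R(v)\ne\emptyset]\ \ge\ \psi_0(0)\,\Pr[S\cap\overline R(v)\ne\emptyset].$$

*Proof.* The conditioning fixes $d$, the tree edges and the deadlines. The delays $h_e^M$ remain independent. Delete the out-edges of $v$.

*Exploration.* Let $A_t$ be the set of nodes other than $v$ that some strict walk from $S$ reaches before time $t$. For $x\notin A_t$, let $a_t(x)$ be the earliest arrival at $x$ of a strict walk from $S$ whose earlier nodes all lie in $A_t$, or $\infty$ if there is none. Every $x\notin A_t\cup\{v\}$ has $a_t(x)\ge t$. Since times increase along walks, equality holds exactly on $B_t=A_{t+1}\setminus A_t$. Starting from $A_0=\emptyset$, we can therefore determine $A_{t+1}$ while revealing $h^M$ only on edges with tail in $A_t$.

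*The margin.* Let $Y_t$ be the largest integer $s\ge0$ with the following property: for some $x\notin A_t$, there is a relaxed walk from $x$ to $v$ that avoids $A_t$ and starts at time $a_t(x)+s$. Put $Y_t=-\infty$ if no such $s$ exists. Thus $Y_t$ is the spare time of a route that is strict on the explored part and relaxed on the rest. Note that $Y_t\le d(v)$.

We have $Y_0\ge0$ exactly when $S$ meets $\overline R(v)$. At time $T_0$, a walk from $x\ne v$ would end later than $T_0\ge d(v)$. So $Y_{T_0}\ge0$ forces $a_{T_0}(v)<\infty$, and then $S$ meets $\underline R(v)$. It therefore suffices to prove
$$\mathbb E\,\psi_{t+1}(Y_{t+1})\ge\mathbb E\,\psi_t(Y_t)\qquad(0\le t<T_0). \tag{3}$$

*Selecting one edge.* Condition on the exploration that determines $A_{t+1}$, and then on the delays of all edges with tail outside $A_{t+1}$. Call a tree edge $(x,y)$ *free* if $x\in B_t$ and some relaxed walk from $y$ to $v$ avoids $A_{t+1}$ and starts at time $d(y)$. The conditioning determines the free edges.

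If there are free edges, choose one, $e^*=(x^*,y^*)$, with the largest $d(x^*)$, and put $\ell=d(x^*)-t\ge0$. Condition further on all remaining delays except $h^M_{e^*}$. This delay has not been examined, so it still has the law of $H^M$ given $H^F=h^F_{e^*}$. Let $Y'$ be the value that $Y_{t+1}$ would take if $h^M_{e^*}$ were $\infty$. Then $Y'$ is fixed by the conditioning, and $Y_{t+1}\ge Y'$. If there is no free edge, put $\ell=-\infty$ and $Y'=Y_{t+1}$.

We claim that, for every value of the remaining randomness,
$$Y_t\le\max(Y',\ell). \tag{4}$$
Let $Y_t=s\ge0$ and take a walk that witnesses this. If the walk avoids $B_t$, it also witnesses $Y'\ge s$, because $a_{t+1}\le a_t$ outside $A_{t+1}$.

Otherwise let $x$ be its last node in $B_t$, and let $e=(x,y)$ be the next edge. The walk starts no earlier than $t+s$. Hence $t+s\le d(x)$, and the suffix from $x$ is still a relaxed walk when it is started at time $t+s$. From $y$ onward, this suffix avoids $A_{t+1}$. There are two cases.

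- *The edge $e$ is free.* Then $s\le d(x)-t\le\ell$.
- *The edge $e$ is not free.* Then $e$ is not a tree edge left at time $d(y)$. So the suffix leaves $e$ at the finite time $t+s+h_e^M\le D_e$. A strict walk can therefore cross $e$ from time $t$, which gives $a_{t+1}(y)\le t+h_e^M$. Since $e\ne e^*$, the rest of the suffix witnesses $Y'\ge s$.

This proves (4). If there is no free edge, it gives $\psi_{t+1}(Y_{t+1})\ge\psi_t(Y_t)$ pointwise.

*One random step.* Suppose that $e^*$ exists, and let $g=h^F_{e^*}-h^M_{e^*}$. Since $e^*$ is a tree edge, $\ell+g=d(y^*)-t-h^M_{e^*}$. If $\ell+g\ge0$, a strict walk crosses $e^*$, and $a_{t+1}(y^*)+(\ell+g)\le d(y^*)$. As $e^*$ is free, this gives $Y_{t+1}\ge\ell+g$. So in all cases
$$\psi_{t+1}(Y_{t+1})\ge\max\{\psi_{t+1}(Y'),\ \psi_{t+1}(\ell+g)\}.$$
Take the expectation over $h^M_{e^*}$. By (2), it is at least
$$\max\{\psi_{t+1}(Y'),\ \mathbb E\,\psi_{t+1}(\ell+g)\}\ \ge\ \psi_t\big(\max(Y',\ell)\big).$$
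By (4), the right side is at least $\psi_t(Y_t)$ for every value of $h^M_{e^*}$. Averaging gives (3). ∎

## 5 Approximation Guarantees

It remains to choose the couplings and the functions $\psi_t$.

**Couplings.** We use Strassen's theorem [18] in the following form (see [14, Theorem 4.A.5]). If $X,Y$ are finitely supported real random variables with $\mathbb E[X\wedge c]\le\mathbb E[Y\wedge c]$ for all real $c$, then they can be coupled so that $\mathbb E[X\mid Y]\le Y$.

**Lemma 3.** *Let $\varphi$ be strictly increasing and unbounded on the positive integers, with $\varphi(\infty)=\infty$. Suppose that $\mathbb E\varphi(H^M\wedge t)\le\mathbb E\varphi(H^F\wedge t)$ for all $t$. Then some coupling satisfies $\mathbb E[\varphi(H^M)\mid H^F=j]\le\varphi(j)$ for every finite $j$ in the support of $H^F$.*

*Proof.* Fix $r$, and let $X=\varphi(H^M\wedge r)$ and $Y=\varphi(H^F\wedge r)$. The difference $\mathbb E[Y\wedge c]-\mathbb E[X\wedge c]$ is nonnegative at $c=\varphi(1),\dots,\varphi(r)$. It is linear between these points and constant on either side of them. So Strassen's theorem gives a coupling $Q_r$ of the truncated delays.

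The space $(\mathbb N\cup\{\infty\})^2$ is compact, so a subsequence of $Q_r$ converges weakly to a coupling of the untruncated delays. For finite $j$ and $t$, the function $\mathbb 1[h^F=j]\,\varphi(h^M\wedge t)$ is continuous. Its $Q_r$-expectation is at most $\varphi(j)\Pr[H^F=j]$ when $r>j$. Pass to the limit, and then let $t\to\infty$. ∎

**Definition 3.** For $z>1$, a type is *$z$-dominant* if $\sum_{s<t}z^s\delta(s)\ge0$ for all $t$.

Since $\mathbb Ez^{H\wedge t}=z+(z-1)\sum_{1\le s<t}z^s\Pr[H>s]$, this is the hypothesis of Lemma 3 for $\varphi(x)=z^x$.

**Lemma 4.** *A bounded leading type is $z$-dominant for all $z>1$ sufficiently close to $1$.*

*Proof.* This is trivial if $\delta\equiv0$. Otherwise let $s_0\le b$ be the first index with $\delta(s_0)\ne0$. Then $\Delta(t)>0$ for all $t>s_0$. By continuity, the finitely many sums in Definition 3 with $s_0<t\le b+1$ are positive for $z$ near $1$. For $s\ge b$ we have $\delta(s)=\delta(b)$. This value is nonnegative, since otherwise $\Delta(t)\to-\infty$. ∎

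**Lemma 5.** *In each of the following cases there are couplings with $\underline f\ge\kappa\overline f$ on every instance.*

1. *All types are $z$-dominant, and $\kappa=1-1/z$.*
2. *All types are bounded by $b$, none is lagging, and $\kappa=1/(6b^2\sqrt n)$.*
3. *The horizon $T$ is finite, all types are geometric with $m_M\ge\lambda m_F$ for some $\lambda\in(0,1]$, and $\kappa=\lambda^T$.*

*Proof.* In each case we verify (2), apply Theorem 2, sum over $v$ and average.

(1) Use Lemma 3 with $\varphi(x)=z^x$. Take $T_0=d(v)$ and $\psi_t(\ell)=\max(0,1-z^{-\ell-1})$ for all $t$. The left side of (2) is at least
$$1-z^{-\ell-1}\,\mathbb E[z^{H^M-j}\mid H^F=j]\ge1-z^{-\ell-1}.$$

(2) Use Lemma 3 with $\varphi(x)=x$. Given $H^F=j<\infty$, the variable $g=j-H^M$ has nonnegative mean, and so $|g|\le b$ almost surely. Put $T_0=bn$ and $\theta=(2b^3T_0)^{-1/2}$. Let $\chi(x)$ equal $\theta x$ for $x\le0$, equal $\sin\theta x$ for $0\le x\le\pi/(2\theta)$, and equal $1$ beyond that point.

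The function $\chi$ is concave and nondecreasing, its derivative is Lipschitz, and $\chi''\ge-\theta^2\max(\chi,0)$ almost everywhere. For $x\ge1$, concavity gives $\chi(x+b)\le2b\,\chi(x)$. By Taylor's theorem,
$$\mathbb E\chi(x+g)\ge\chi(x)-\tfrac12b^2\theta^2\chi(x+b)\ge\Big(1-\frac1{2T_0}\Big)\chi(x).$$
So $\psi_t(\ell)=(1-\frac1{2T_0})^{T_0-t}\max(0,\chi(\ell+1))$ satisfies (2). Also $\psi_0(0)\ge\frac12\sin\theta\ge\theta/4\ge\kappa$.

(3) If $m_M\ge m_F$, couple so that $H^M\le H^F$. Otherwise generate $H^F$ from Bernoulli trials, retain each success with probability $m_M/m_F$, and let $H^M$ be the time of the first retained success. In both cases $\Pr[H^M\le j\mid H^F=j]\ge\lambda$. Take $T_0=T$ and $\psi_t(\ell)=\lambda^{T-t}\,\mathbb 1[\ell\ge0]$. ∎

**MM Solution.** We assume that the finitely many fixed couplings can be sampled. For bounded types with rational probabilities and rational $z$, a suitable coupling is a rational solution of a finite linear system.

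> **Algorithm 1.**
> 1. Sample $\Theta(n^5/\epsilon^2)$ possible worlds under the couplings of Lemma 5, conditioned on $R_F\ne\emptyset$.
> 2. In each world, compute $\underline R(v)$ for every $v\in R_F$.
> 3. Return $k$ nodes chosen by greedy maximum coverage of these sets.

**Theorem 3.** *In each case of Lemma 5, Algorithm 1 runs in polynomial time. With probability at least $1-2^{-n}$, it has ratio $(1-1/e-\epsilon)\kappa$ for $\sigma$ when run with $f=\sigma$, and half this ratio for $\mu$ when run with $f=\nu$.*

*Proof.* The event $R_F\neq\emptyset$ says that some edge leaving $S_F$ is live with finite delay $h^F\le T$. If this has probability zero, every solution is optimal. Otherwise it is a union of independent events, and we condition on it by first sampling which of them is the first to occur. The conditioning multiplies $\underline f$ by a factor that does not depend on $S$. The sets $\underline R(v)$ are computed by Dijkstra's algorithm with deadlines.

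Under the conditioning, some node lies in $R_F$ with probability at least $1/n$. Since $v\in\underline R(v)$, the conditional optimum of $\underline f$ is at least $1/n$. Each world contributes a value in $[0,n]$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ all seed sets are estimated to within $\epsilon/(2n)$.

Greedy coverage has ratio $1-1/e$ [12]. So the output $S^*$ and an optimal set $S^o$ for $f$ satisfy
$$f(S^*)\ge\underline f(S^*)\ge(1-1/e-\epsilon)\,\underline f(S^o)\ge(1-1/e-\epsilon)\,\kappa\, f(S^o).$$
The claim for $\mu$ follows from (1). ∎

## 6 Hardness of Approximation

We reduce from the gap version of maximum coverage [7]. Given $N$ elements, a family of sets and a budget $k$, it is NP-hard to distinguish the case in which $k$ sets cover every element (*yes*) from the case in which any $k$ sets cover at most $2N/3$ elements (*no*). We may assume that every element lies in a set. By duplicating elements, we may also assume that $N$ is large and bounds both $k$ and the number of sets.

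In each reduction, a seed set whose value exceeds the *no* bound directly yields $k$ sets that cover more than $2N/3$ elements. So the objective never has to be evaluated. Seeds are allowed at every node outside $S_F$.

**Ports.** All edges are live. There is one misinformation seed $s_F$ and one node for each set. A *port* of multiplicity $w$ for an element is a new node with one plain path of length $2$ from $s_F$, and $w$ such paths from each set containing the element. The middle nodes are private to the port.

Suppose that neither the port nor its middle nodes are seeded. Then the port adopts at time $2$. It adopts $F$ if no seeded set contains its element. Otherwise it adopts $M$ with probability at least $w/(w+1)$.

**Capped Edges.** For $t\ge2$, a *$t$-capped edge* is an edge of a given type in parallel with a plain path of length $t$. Campaign $C$ crosses it in time $H^C\wedge t$.

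### 6.1 Lagging Types

**Theorem 4.** *If $\Gamma$ contains a lagging type, then for every $\epsilon>0$ ratio $n^{-(1-\epsilon)}$ is NP-hard for both $\sigma$ and $\mu$.*

*Proof.* Take $t$ with $\Delta(t)<0$. Choose $\alpha,\beta$ with $\mathbb E[H^F\wedge t]<\alpha<\beta<\mathbb E[H^M\wedge t]$, and an integer $K\ge\beta/(\beta-\alpha)$. The lengths $L_j=K^jN$ satisfy
$$\beta L_{j-1}+\alpha L_j\le\beta L_j. \tag{5}$$

*Construction.* Arrange groups of nodes in a complete $N$-ary tree of constant depth $J$. The root group consists of one port of multiplicity $2N$ for each element. Every other group consists of $N+1$ *hubs*. Each hub at depth $j$ has a private *link* from every member of its parent group, made of $L_j$ $t$-capped edges in series. Then $n=\Theta(N^{J+3})$.

*Yes case.* Seed a cover. With probability at least $1/2$ every port adopts $M$, and then all hubs and links are saved. So $\mu\ge\sigma=\Omega(N^{J+3})$.

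*No case.* Fix any $k$ seeds. Charge each seed at a port or its middle nodes to a set containing that port's element. The seeded and charged sets miss an element, so some port adopts $F$ at time $2\le\beta L_0$.

By Hoeffding's inequality, except with probability $e^{-\Omega(N)}$, every link at depth $j$ has $F$-crossing time at most $\alpha L_j$ and $M$-crossing time greater than $\beta L_j$. Assume this event. Call a hub *touched* if it is a seed or if one of its incoming links has a seed in its interior. At most $k\le N$ hubs are touched, so every group of hubs has an untouched one.

We claim that an untouched hub at depth $j$ adopts $F$ by time $\beta L_j$ and has reward $0$. By induction, some member of the parent group adopts $F$ by time $\beta L_{j-1}$. By (5), its message arrives by time $\beta L_j$. Any $M$-message must cross a whole link, so it arrives after time $\beta L_j$, even if it starts at time $0$. This proves the claim.

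The interior of a link between two untouched hubs receives only $F$ and has reward $0$. There are at most $2N$ ports and touched hubs. Each meets $O(N^2)$ links of $O(N)$ nodes, and the ports have $O(N^3)$ middle nodes in total. Hence $\sigma\le\mu=O(N^4)$.

The gap is $\Omega(N^{J-1})$, which exceeds $n^{1-\epsilon}$ when $J$ is large. ∎

In the full TCIC model [16], a node $v$ waits for an activation window of $\tau_v$ steps after its first message, and then chooses among the messages it has received. The reward of $v\in R_F$ is at most $2$. It equals $2$ if $F$ never arrives, and $0$ if $t_v^M>t_v^F+\tau_v$.

**Corollary 1.** *Fix $0<m_M<m_F\le1$ and a window law with an exponential tail. Consider TCIC with these meeting probabilities on every edge and independent windows of this law at every node. For every $\epsilon>0$, ratio $n^{-(1-\epsilon)}$ is NP-hard.*

*Proof.* Repeat the construction with a simple path of $L_j$ edges as each link. Choose $\alpha<\beta$ strictly between $1/m_F+\mathbb E\tau$ and $1/m_M+\mathbb E\tau$. A port now has a path of $L_0=N$ edges from $s_F$ and a single edge from each set containing its element. By Chernoff bounds, the following all hold except with probability $e^{-\Omega(N)}$.

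- $F$ crosses each path of $L_j$ edges within time $\alpha L_j$, counting the windows of the interior nodes and of the head.
- $M$ needs more than $\beta L_j$ steps to arrive at the head of each link at depth $j$.
- On each edge from a set to a port, the $M$-delay plus the port's window is less than $N$.

In the *yes* case, every port adopts $M$ before $F$ can arrive. In the *no* case, the same induction shows that the window of an untouched hub closes by time $\beta L_j$, before any $M$-message arrives. Both counts are unchanged. ∎

This includes the rates $m_F=1$ and $m_M=1/6$ that [16] calibrates from data.

### 6.2 Critical Types

**Replication.** The two remaining reductions use a gadget with $r\ge2$ ports, one output node, and constant size apart from the middle nodes of the ports. We build one private copy for each of the $N^r$ tuples of elements, and attach $N$ leaves to each output by plain edges.

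A leaf has reward $2$ if it is saved and $0$ otherwise. Each copy has $O(1)$ other nodes in $R_F$, and at most $k\le N$ copies contain a seed. Therefore both $\sigma(S)$ and $\mu(S)/2$ equal
$$N^{r+1}P(S)+O(N^r). \tag{6}$$
Here $P(S)$ is the probability that a leaf of a uniformly random copy is saved when only the set nodes in $S$ are seeded.

**Theorem 5.** *If $\Gamma$ contains a critical type, then every positive constant ratio is NP-hard for both $\sigma$ and $\mu$.*

*Proof.* Take $t$ as in Definition 1, and let $X^C=H^C\wedge t$. These two variables have a common mean $\bar x$. For $x\in\{1,\dots,t\}$ we have $\sum_{s\le t}(x\wedge s)=(t+\frac12)x-\frac12x^2$. Hence
$$\operatorname{Var}X^M-\operatorname{Var}X^F=2\sum_{s\le t}\Delta(s)>0.$$

*A separating barrier.* Let $W_i^C$ be the partial sums of independent copies of $X^C$. We claim that for any $\eta>0$ and $B\ge2$ there are $L$ and integers $c_1,\dots,c_L\ge2$ such that each of the events
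$$B+W_i^F<c_i\ \text{ for all } i\le L,\qquad\qquad W_i^M>c_i\ \text{ for some } i\le L \tag{7}$$
has probability at least $1-\eta$.

Choose $\varsigma$ strictly between the two standard deviations, and put
$$c_i=c_0+\big\lceil\bar x i+\varsigma\sqrt{2i\ln\ln(i+2)}\,\big\rceil.$$
By the law of the iterated logarithm [9], $\limsup_i (W_i^C-\bar xi)/\sqrt{2i\ln\ln i}$ almost surely equals the standard deviation of $X^C$. So for a large integer $c_0$, the first inequality holds for all $i\ge1$ with probability at least $1-\eta$. For this $c_0$, the second inequality almost surely holds for some $i$. Taking $L$ large proves the claim.

*A stage.* A stage is a chain $x_0,\dots,x_L$ of $t$-capped edges, together with a new port and a plain path of length $c_i$ from the port to each $x_i$ with $i\ge1$. The port's message reaches $x_i$ at time $c_i+2$. Suppose that $x_0$ adopts at a time in $[2,B]$. Then $x_L$ adopts at a time in $[2,B+tL]$. If the chain's delays satisfy both events in (7), the following holds.

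- If $x_0$ adopts $F$, the chain's message arrives first at every $x_i$. So $x_L$ adopts $F$.
- If $x_0$ adopts $M$ and the port adopts $F$, take $i$ with $W_i^M>c_i$. If all of $x_0,\dots,x_i$ adopted $M$, then $x_i$ would adopt no earlier than $2+W_i^M$, after the port's message had arrived. So some chain node adopts $F$. All later chain nodes then receive only $F$, and $x_L$ adopts $F$.

*The gadget.* Start from a port and append $r-1$ stages, choosing each $B$ to bound the adoption time of the previous output. If all $r$ ports adopt $M$, so does the output. Outside an event of probability $2r\eta$, the output adopts $F$ whenever some port does.

Use multiplicity $2r$. In the *yes* case, a cover has $P(S)\ge1/2$. In the *no* case, every $S$ has $P(S)\le(2/3)^r+2r\eta$. This is arbitrarily small for suitable constants $r$ and $\eta$, and (6) completes the proof. ∎

This also completes the proof of Theorem 1.

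### 6.3 Slower Truth with a Finite Horizon

**Theorem 6.** *Let $\Gamma$ consist of the plain type and a geometric type with $\lambda=m_M/m_F<1$, and fix a horizon $T\ge4$. Ratio $(1-1/e-\epsilon)\lambda^T$ is achievable for $\sigma$, and half of it for $\mu$. Ratio $3\lambda^{T-3}$ is NP-hard for both, whenever it is below $1$.*

*Proof.* The algorithm is given by Theorem 3. For hardness, the gadget is a complete $q$-ary tree of depth $T-3$ whose geometric edges point toward the root. The root is the output. The $r=q^{T-3}$ bottom nodes are ports of multiplicity $rq$. All $o(1)$ terms below refer to $q\to\infty$.

Consider a uniformly random copy with only set nodes seeded. Let $y_j^C$ be the probability that a node of height $j$ adopts $C$ at time $j+2$, the earliest possible time. Then $y_0^F+y_0^M=1$. Distinct subtrees are independent. So the number of $C$-messages that reach a node of height $j+1$ at time $j+3$ is binomial with parameters $q$ and $y_j^Cm_C$, and the node picks one of the arriving messages uniformly. By Chebyshev's inequality and induction on $j$,
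$$y_j^F+y_j^M=1-o(1),\qquad y_j^M=\frac{\lambda^jy_0^M}{\lambda^jy_0^M+y_0^F}+o(1),$$
uniformly in $y_0^M\in[0,1]$.

In the *no* case, $y_0^M\le2/3$. A leaf attached to the output is not saved if the output adopts $F$ at time $T-1$. Hence $P(S)\le2\lambda^{T-3}+o(1)$.

Taking $y_0^M=0$ shows that such a leaf lies in $R_F$ with probability $1-o(1)$. In the *yes* case, a cover makes all ports adopt $M$ with probability at least $1-1/q$, so $P(S)=1-o(1)$. Fix $q$ large and apply (6). ∎

## 7 Related Work

**Influence Maximization.** Kempe et al. [10] introduced the submodular approach. They also amplified set cover to obtain $n^{1-\epsilon}$ hardness in general threshold models, and Theorem 4 follows this idea. Our growing link lengths are needed because a seed inside the construction starts far ahead of the misinformation. Schoenebeck and Tao [13] show that slight departures from submodular thresholds already cause polynomial inapproximability. Leading types behave differently, since they can lose submodularity and keep a constant ratio. Meeting delays come from [4] and the Sandwich Approximation from [11]. Chen and Zhang [5] characterize submodularity in the comparative cascade model.

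**Misinformation Mitigation.** Submodularity is known when the campaigns share their parameters or the truth always transmits [3], under shared random delays [2, 17], and under a deadline with equal speeds [15]. The positive half of Proposition 1 extends arguments of this kind. The closest work is [16], which introduced the TCIC model and the reward $\mu$, and proved NP-hardness, non-submodularity and a data-dependent guarantee. Our bounding functions differ from the ones used there. Tong et al. [19] prove strong inapproximability for a minimization version with three cascades and node-specific priorities. Our reductions use two campaigns and symmetric tie-breaking.

For node blocking under independent cascades, the recent algorithms of [22, 6] also have data-dependent guarantees. When $H^M=\infty$, our upper bound becomes the single-shortest-path bound described in [6].

**First-Passage Percolation.** Our process is a discrete form of competing growth [8]. Van den Berg and Kesten [20] used the variability order, which is the second-order dominance considered here, to compare passage times of a single process under two edge laws. Theorem 2 instead compares two probabilities of reaching a target, multiplicatively and however small they are. The function used in Lemma 5(1) comes from Lundberg's inequality in ruin theory [1].

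## 8 Conclusion and Future Work

For bounded delay laws, misinformation mitigation admits a constant ratio exactly when every edge type is leading, and it is inapproximable within $n^{1-\epsilon}$ exactly when some type is lagging, unless $\mathrm{NP}=\mathrm{RP}$. For a slower truth in TCIC, no algorithm can replace the data-dependent factor of [16] by a useful worst-case one on all networks. At horizon $T$ and without windows, the unavoidable loss is $\Theta(\lambda^T)$ for fixed $\lambda$.

Three questions remain open. The exact ratio for critical types lies somewhere between $o(1)$ and $\Omega(n^{-1/2})$. Leading types with unbounded support are covered only when they are $z$-dominant for some $z>1$. Finally, our algorithms assume activation windows of length zero, and we do not know which window laws preserve a constant ratio.
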